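# Graded W-Separation: Decay Rates of Conditional Dependence on Path Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery for continuous-time processes draws on two kinds of independence: (i) local independence, which concerns an infinitesimal future, and (ii) conditional independence between past path segments and a future window of length $h$. Graphical criteria for the latter, such as W-separation, say when a dependence is absent. We ask how large it is when it is present. For stochastic differential equations with additive noise, bounded smooth drift, and arbitrary cycles and latent processes, we show that every conditional mutual information between these segments equals $(c+o(1))\,h^{\delta}$ as $h\to0$. The exponent $\delta$ is the least cost of a connecting subgraph of the lifted dependency graph, where past nodes are free, future nodes named in the statement cost one, and other future nodes cost two. The constant $c$ is positive for an open and dense set of drifts. For a past and a future segment, $\delta=1$ is exactly the graphical criterion for local dependence, while $\delta=\infty$ gives conditional independence. The values in between measure directed distances and can count hidden mediators. For bounded Lipschitz path-dependent drifts we determine the sharp worst-case exponent, which can be smaller.

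## 1 Introduction & Related Work

Constraint-based causal discovery infers structure from a pattern of independences. In a dynamical system, these independences compare the past of one process with the future of another, and their pattern depends on how much future is included. Two choices have been studied in depth.

Local independence uses an infinitesimal future (Comte and Renault, 1996; Florens and Fougère, 1996; Didelez, 2008). Its graphical criterion, $\mu$-separation, determines every edge of a fully observed system and extends to latent processes (Mogensen and Hansen, 2020).

Path-segment methods cut time at a point $s$ and keep a window $[s,s+h]$. Each statement then becomes an ordinary conditional independence between path-valued variables (Manten et al., 2024). Manten et al. (2025) handled cycles and latent processes through E-separation. Kempf, Kilbertus and Manten (2026) extended this to W-separation, which conditions on pasts and futures separately, and proved a global Markov property for it. For a class of additive-noise systems, Boeken and Mooij (2026) proved the stronger Markov property based on $d$-separation, also after splitting time.

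These Markov properties hold for all $h$ at once, so the window length leaves no trace in the graph. Two questions remain. **(i)** How strong is a dependence that the graph does not exclude? **(ii)** How do the two theories fit together, given that a pair can be $\mu$-separable and yet W-inseparable?

The closest quantitative work concerns the first-order rate of information transfer (Spinney et al., 2017) and finite-horizon Granger causality in linear models (Dufour and Renault, 1998; Barnett and Seth, 2017). Novelli et al. (2020) expand pairwise transfer entropy in weakly coupled linear networks in terms of motifs. Graph distance is also known to govern the short-time behavior of heat kernels on graphs (Keller et al., 2016). To our knowledge, the rate in $h$ has not been determined for nonlinear systems with general conditioning sets.

We answer both questions by attaching an integer, its *depth*, to each statement. The conditional mutual information decays with this exponent (Theorem 4), and generically no faster (Theorem 5). A modified depth is sharp for Lipschitz path-dependent drifts (Theorem 6). The two existing theories describe the two ends of this scale (Proposition 7). The case of infinite depth recovers, for our model, the Markov property of Boeken and Mooij (2026). Our contribution is the finite depths.

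The proofs use several known ideas. Girsanov densities were factorized over graphs by Lacker et al. (2021) and expanded for small times by Dereudre and Rœlly (2005). We also use moralization (Lauritzen et al., 1990), the singly connected subgraphs from completeness proofs for $d$-separation (Geiger and Pearl, 1990; Meek, 1995), and the duplicate variables of Ginibre (1970).

## 2 Diffusions, Graphs and Separation

Let $\mathcal G$ be a directed graph on $V=[d]$, with cycles and loops allowed. We consider scalar coordinate processes satisfying

$$dX^v_t=\mu^v(X_t)\,dt+dW^v_t,\qquad X^v_0=0,\qquad t\in[0,1],\ v\in V, \tag{1}$$

with independent standard Brownian motions $W^v$. The drift lies in the Banach space $\mathcal M(\mathcal G)$ of all $\mu$ such that $\mu^v$ depends only on the coordinates in $\operatorname{pa}(v)$ and has bounded continuous derivatives of orders $0,\dots,d$. Other deterministic initial values and other constant positive noise levels reduce to (1) by shifting and scaling.

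Some restriction on the noise is necessary. If the diffusion coefficient of $X^b$ is a positive, continuous and injective function of a Brownian motion $X^a$, then every window of $X^b$ reveals $X^a_s$. The mutual information is then infinite for all $h$.

Latent processes are nodes of $\mathcal G$ that do not appear in the statement under study. We keep them in the graph because the latent projection loses information about rates (Section 3.3).

### 2.1 Graph Terminology

An interior position on a walk is a *collider* if both adjacent edges point into it. All other positions, including the ends, are *non-colliders*. Every node is its own ancestor.

**$d$- and $\mu$-separation.** A walk is *open given $Z$* if its colliders lie in $\operatorname{anc}(Z)$ and its non-colliders lie outside $Z$. Two sets are *$d$-separated* given $Z$ if no open walk joins them. A non-trivial walk from $a$ to $b$ in $\mathcal G$ is *$\mu$-connecting given $C$* if its last edge points into $b$ and it is open given $C$, except that its last position may lie in $C$. We call $B$ *$\mu$-separated* from $A$ given $C$ if there is no such walk from $A$ to $B$.

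**Lifted dependency graph.** Following Kempf et al. (2026), the graph $\tilde{\mathcal G}$ has past nodes $V_0=\{v_0:v\in V\}$ and future nodes $V_1=\{v_1:v\in V\}$. An edge $u\to v$ with $u\ne v$ gives the edges $u_0\to v_0$, $u_0\to v_1$ and $u_1\to v_1$. A loop at $v$ gives $v_0\to v_1$. Fix $s\in(0,1)$ and let $0<h\le1-s$. The nodes represent the variables

$$Y^{v_0}=X^v_{[0,s]},\qquad Y^{v_1}=(X^v_t-X^v_s)_{t\in[s,s+h]}.$$

**Queries.** A *query* $\tau=(\mathsf A,\mathsf B\mid\mathsf Z)$ consists of disjoint sets of lifted nodes, with $\mathsf A$ and $\mathsf B$ non-empty. We write $\mathsf O=\mathsf A\cup\mathsf B\cup\mathsf Z$ and study the conditional mutual information

$$I_h(\tau)=I\big(Y^{\mathsf A};Y^{\mathsf B}\mid Y^{\mathsf Z}\big).$$

A *W-query* has the form $(A_0,B_1\mid C_0\cup D_1)$. *W-separation* is $\sigma$-separation of such a triple in $\tilde{\mathcal G}$. We only need that $\sigma$-separation implies $d$-separation and that the two agree in acyclic graphs.

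## 3 Graded Separation on Path Spaces

Consider the graph $a\to u\rightleftarrows b$. Here $b$ is $\mu$-separated from $a$ given $\{u,b\}$, yet no pair $(C,D)$ W-separates $b$ from $a$. If $u\notin D$, the walk $a_0\to u_1\to b_1$ is open. If $u\in D$, the walk $a_0\to u_1\leftarrow b_1$ is open. We will see that these walks carry dependences of different orders, both weaker than that of a direct edge.

### 3.1 The Depth of a Query

We identify a subgraph $H$ of $\tilde{\mathcal G}$ with its edge set and write $V(H)$ for the nodes incident to these edges.

**Definition 1 (Depth).** A subgraph $H$ is *connecting* for $\tau$ if it contains a walk from $\mathsf A$ to $\mathsf B$ that is open given $\mathsf Z$, with ancestors taken in $H$. Its *cost* is $\kappa(H)=\sum_{i\in V(H)}\kappa(i)$, where

$$\kappa(i)=\begin{cases}0,& i\in V_0,\\ 1,& i\in V_1\cap\mathsf O,\\ 2,& i\in V_1\setminus\mathsf O.\end{cases}$$

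The *depth* $\delta(\tau)$ is the least cost of a connecting subgraph, or $\infty$ if there is none.

**Definition 2 (Comb).** A *comb* consists of a path from $\mathsf A$ to $\mathsf B$, its *spine*, and for each collider of the spine a directed path from that collider to $\mathsf Z$, its *tooth*. Teeth may be trivial. They are pairwise disjoint and meet the spine only in their first nodes. The only nodes of the comb in $\mathsf O$ are the ends of the spine and the last nodes of the teeth, called *tips*.

**Proposition 3.** *Every comb is connecting, and every connecting subgraph contains a comb. Hence $\delta(\tau)$ is the least cost of a comb. It can be computed with $O(d^2)$ operations.*

The proof is in Appendix A.1.

### 3.2 Graded Markov Property for the SDE-Model

**Theorem 4 (Graded Markov property).** *Let $X$ solve (1) with $\mu\in\mathcal M(\mathcal G)$, and let $\tau$ be a query. If $\delta(\tau)=\infty$, then $I_h(\tau)=0$ for all $h$. Otherwise there is a constant $c_\tau(\mu)\in[0,\infty)$ such that*

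$$I_h(\tau)=\big(c_\tau(\mu)+o(1)\big)\,h^{\delta(\tau)}\qquad\text{as }h\to0.$$

**Theorem 5 (Generic sharpness).** *The set of drifts $\mu$ with $c_\tau(\mu)>0$ for every query $\tau$ of finite depth is open and dense in $\mathcal M(\mathcal G)$.*

In words: for a generic drift, the slope of $\log I_h(\tau)$ against $\log h$ tends to an integer that can be read off the graph.

The costs have a simple origin. Each appearance of a future segment in the likelihood carries a factor $\sqrt h$. A segment in the query needs to appear once, whereas a segment that is integrated out must appear twice to pass anything on. Information is quadratic in the resulting perturbation. Appendices A.2 and A.3 show that all cheaper terms cancel, and Appendix A.4 shows that the terms of cost $\delta$ generically do not.

The model of Kempf et al. (2026) allows path-dependent drifts that are only Lipschitz. Let $\mathcal L(\mathcal G)$ be the class of Borel drift functionals with $|\mu^v|\le1$ and

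$$|\mu^v(t,f)-\mu^v(t,g)|\le\max_{u\in\operatorname{pa}(v)}\ \sup_{r\le t}|f^u_r-g^u_r|.$$

For a comb $K$, let $n_2(K)$ count the nodes with two future parents in $K$. Put $\delta_{\rm Lip}(\tau)=\min_K\big(\kappa(K)-n_2(K)\big)$.

**Theorem 6 (Lipschitz drifts).** *There are constants $0<k_1\le k_2<\infty$, depending only on $\mathcal G$ and $s$, such that for all queries and all $h$,*

$$k_1h^{\delta_{\rm Lip}(\tau)}\le\sup_{\mu\in\mathcal L(\mathcal G)}I_h(\tau)\le k_2h^{\delta_{\rm Lip}(\tau)},$$

*where $h^\infty=0$. Moreover $\frac23\delta\le\delta_{\rm Lip}\le\delta$, and $\delta_{\rm Lip}=\delta$ whenever $\mathsf Z\subseteq V_0$.*

The proof is in Appendix A.5. Smoothness therefore affects the exponent only when one conditions on the future. For example, in $a\to u\to w\leftarrow b$ the query $(a_0,b_1\mid u_0,w_0,b_0,w_1)$ has $\delta=4$ and $\delta_{\rm Lip}=3$.

### 3.3 Depth and Causal Structure

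**Proposition 7.** *Let $\tau=(A_0,B_1\mid C_0\cup D_1)$ be a W-query.*

1. *We have $\delta(\tau)\ge1$. Whatever $D$ is, $\delta(\tau)\ge2$ if and only if $B$ is $\mu$-separated from $A$ given $C$.*
2. *W-separation implies $\delta(\tau)=\infty$. The converse holds if the only directed cycles of $\mathcal G$ are loops.*
3. *If the shortest non-trivial directed walk from $a$ to $b$ in $\mathcal G$ has length $\ell\le\infty$, then $\delta\big(a_0,b_1\mid V_0\setminus\{a_0\}\big)=2\ell-1$.*

In words: for a generic drift, $\mu$-separation holds exactly when $I_h=o(h)$, and the local independence graph is the first-order part of the path-space model. Proofs for this subsection are in Appendix A.6.

**Example (feedback).** The table lists the depth of $(a_0,b_1\mid \{u_0,b_0\}\cup D_1)$.

| Graph | $D$ | Cheapest comb | $\delta$ |
|---|---|---|---|
| $a\to u\rightleftarrows b$ and $a\to b$ | $\emptyset$ or $\{u\}$ | $a_0\to b_1$ | $1$ |
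| $a\to u\rightleftarrows b$ | $\{u\}$ | $a_0\to u_1\leftarrow b_1$ | $2$ |
| $a\to u\rightleftarrows b$ | $\emptyset$ | $a_0\to u_1\to b_1$ | $3$ |
| $a\to u\to b$ | $\{u\}$ | none | $\infty$ |

The first two graphs are W-Markov equivalent by the edge-addition criterion of Kempf et al. (2026), but their depths differ. Under feedback, conditioning on the future of the mediator *increases* the indirect dependence, from order $h^3$ to order $h^2$. The constant in the second row is

$$c_\tau(\mu)=\tfrac14\,\mathbb E\operatorname{Var}\big(\partial_b\mu^u(X_s)\mid X^u_{[0,s]},X^b_{[0,s]}\big). \tag{2}$$

It vanishes when $\mu^u$ is a sum of univariate functions, so Theorem 5 cannot hold for every drift with dependency graph $\mathcal G$.

**Example (hidden mediators).** Consider $a\to u\to l^1\to\dots\to l^m\to b$, where $l^1,\dots,l^m$ are latent. The latent projection onto $\{a,u,b\}$ is the same for all $m\ge1$. So are the W- and $\mu$-separations among these three nodes. However,

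$$\delta(a_0,b_1\mid u_0,b_0)=2m+3.$$

For generic drifts in this family, the observed law therefore determines the number of hidden mediators.

The depth also fixes the amount of data needed to see a dependence. Let $P_h$ be the law of $Y^{\mathsf O}$. Let $P_h^\perp$ be the law with the same marginals on $\mathsf A\cup\mathsf Z$ and $\mathsf B\cup\mathsf Z$ under which the conditional independence holds.

**Corollary 8 (Sample size).** *Suppose $1\le\delta(\tau)<\infty$ and $c_\tau(\mu)>0$. Given $n=n(h)$ independent trajectories, $P_h$ can be tested against $P_h^\perp$ with both error probabilities tending to zero as $h\to0$ if and only if $nh^{\delta(\tau)}\to\infty$.*

## 4 Conclusion

The lifted dependency graph determines the generic rate at which each conditional dependence between past and future segments decays with the window length. This places local independence and path-space independence on one integer scale, whose intermediate values retain information that the latent projection discards.

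Our results concern the population law, and they assume additive noise and bounded drifts. We have not determined the exponents for restricted families such as linear drifts, nor how to estimate a depth from discretely sampled paths.

## A Proofs

Throughout, the query $\tau$ is fixed and $\delta=\delta(\tau)$.

### A.1 Proofs on Combs

A *decorated walk* is a walk from $\mathsf A$ to $\mathsf B$ with no non-collider in $\mathsf Z$, together with a directed walk, possibly trivial, from each collider to $\mathsf Z$. We again speak of its spine and teeth. Its *positions* are those of the spine and the teeth, where the first position of a tooth is identified with its collider. Its *price* is the sum of $\kappa$ over all positions.

A subgraph is connecting exactly when it contains a decorated walk. A comb is a decorated walk whose price equals its cost.

*Proof of Proposition 3.* Given a decorated walk, consider all decorated walks that use only its edges and visit no node more often than it does. Choose one with the fewest positions. We show that it is a comb.

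Each tooth meets $\mathsf Z$ only at its end, since it could otherwise be truncated.

No position except the first lies in $\mathsf A$. If such a position were on the spine, we could start there. If it were further down a tooth, we could start there, go back along the tooth, and continue along the spine. The new non-colliders would lie outside $\mathsf Z$ by the previous observation. Likewise, only the last position of the spine lies in $\mathsf B$.

Suppose two positions $p\ne q$ carry the same node $i$. If they are on the same tooth, we can remove the cycle between them. Otherwise they are attached to different spine positions, say with $p$ first. Follow the decorated walk from its start to $p$, and then from $q$ to its end in $\mathsf B$. Keep the teeth of the colliders that are passed along the spine. Traversed tooth positions other than $p$ and $q$ become non-colliders outside $\mathsf Z$. At the merged position there are three cases.

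- It is a non-collider. Then $p$ or $q$ was a non-collider of the spine, so $i\notin\mathsf Z$.
- It is a collider, and $p$ or $q$ lies on a tooth. The unused remainder of that tooth is a tooth for $i$.
- It is a collider, and both $p$ and $q$ were non-colliders of the spine. Then the discarded part of the spine has tails at both ends, so it contains a collider. The directed subwalk from $p$ to the first such collider, followed by the tooth of that collider, is a tooth for $i$.

Each case gives a decorated walk with fewer positions, a contradiction. Hence no node is repeated, and we have a comb whose cost is at most the original price.

It follows that $\delta$ is both the least cost of a comb and the least price of a decorated walk. Prices are additive. One run of Dijkstra's algorithm finds the cheapest tooth from every node. A second run, on pairs consisting of a node and the edge mark with which it is entered, finds the cheapest decorated walk. ∎

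For a node $i$ with a parent in a comb $K$, call $\{i\}\cup\operatorname{pa}_K(i)$ a *family* with *head* $i$.

**Lemma A.1.** *A comb $K$ is acyclic, and each of its nodes has at most two parents. Moreover:*

1. *A node of $K$ lies in exactly one family if it is in $\mathsf O$, and in exactly two otherwise.*
2. *Each family contains either zero or two non-colliders of the spine.*
3. *$\kappa(K)=\sum_i\big(1+|\operatorname{pa}_K(i)\cap V_1|\big)$, where $i$ ranges over the heads in $V_1$.*

*Proof.* The underlying undirected graph is a tree, and only colliders have two parents. An end of the spine has one incident edge, and a tip has a parent but no child. Every other node either has a parent and exactly one child, or has no parent and two children. This gives 1.

A non-collider of the spine that is a head has one parent, which is also a non-collider of the spine. A collider has two such parents, and later nodes of a tooth have none. This gives 2.

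By 1, $\kappa(K)$ is the number of future nodes summed over all families. Families with a past head contain no future nodes, which gives 3. ∎

### A.2 Expansion of the Likelihood

Put $\varepsilon=\sqrt h$, and write $X_t=x_t$ for $t\le s$ and $X_{s+ht}=x_s+\varepsilon y_t$ for $t\in[0,1]$. This change of variables does not affect $I_h$.

Let $Q$ be the law under which all $x^v$ and $y^v$ are independent Brownian motions. We place them on one time axis $[0,s+1]$ by setting

$$\omega^{v_0}_t=x^v_{t\wedge s},\qquad \omega^{v_1}_t=y^v_{(t-s)^+}.$$

From now on, $E$ is expectation under $Q$, and $E[\,\cdot\mid U]$ conditions on $(\omega^i)_{i\in U}$. Unless stated otherwise, limits and $O(\cdot)$ bounds for random variables hold in $L^r(Q)$ for every $r<\infty$. Such statements are stable under products and conditional expectations.

For $T\subseteq\operatorname{pa}(v)\setminus\{v\}$, let $y^{[T]}$ be $y$ with all coordinates outside $T\cup\{v\}$ set to zero. Put $m_T(t)=\mu^v(x_s+\varepsilon y^{[T]}_t)$ and

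$$\Lambda_{v_0}=\exp\Big(\int_0^s\mu^v(x_t)\,dx^v_t-\frac12\int_0^s\mu^v(x_t)^2\,dt\Big),$$

$$\Lambda_{v_1}(T)=\exp\Big(\varepsilon\int_0^1m_T\,dy^v-\frac{\varepsilon^2}2\int_0^1m_T^2\,dt\Big).$$

By Girsanov's theorem, the law of $(x,y)$ under (1) has the $Q$-density

$$p_\varepsilon=\prod_v\Lambda_{v_0}\,\Lambda_{v_1}\big(\operatorname{pa}(v)\setminus\{v\}\big).$$

Since the drift is bounded, $1/p_\varepsilon=O(1)$ and $p_\varepsilon\to p_0=\prod_v\Lambda_{v_0}$.

**Pieces.** We split each factor according to the future parents that it involves. Write $\Delta_Sf=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(T)$. There are two kinds of *pieces* $\alpha$.

| Piece | $F_\alpha$ | Head | Inputs | Weight $w(\alpha)$ |
|---|---|---|---|---|
| $v_0$ | $\Lambda_{v_0}-1$ | $v_0$ | $(\operatorname{pa}(v)\setminus\{v\})_0$ | $0$ |
| $(v_1,S)$ with $S\subseteq\operatorname{pa}(v)\setminus\{v\}$ | $\Delta_S(\Lambda_{v_1}-1)$ | $v_1$ | $\operatorname{pa}(v)_0\cup S_1$ | $1+\lvert S\rvert$ |

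Each $F_\alpha$ is a function of the coordinates at its head and inputs. It is also the terminal value of a stochastic integral against its head coordinate, since this holds for a stochastic exponential minus one.

A *configuration* $\gamma$ is a set of pieces with distinct heads. We put $F_\gamma=\prod_{\alpha\in\gamma}F_\alpha$. Möbius inversion gives

$$p_\varepsilon=\prod_i\Big(1+\sum_{\alpha\text{ with head }i}F_\alpha\Big)=\sum_\gamma F_\gamma. \tag{3}$$

**Lemma A.2.** *As $\varepsilon\to0$ we have $\varepsilon^{-w(\alpha)}F_\alpha\to\bar F_\alpha$, where $\bar F_{v_0}=F_{v_0}$ and*

$$\bar F_{(v_1,S)}=\partial_S\mu^v(x_s)\int_0^1\prod_{u\in S}y^u_t\;dy^v_t,\qquad\partial_S=\prod_{u\in S}\partial_u.$$

*Proof.* Past pieces do not depend on $\varepsilon$. For a future piece and $U\subseteq S$, put $M_U=\Delta_U\log\Lambda_{v_1}$.

By the fundamental theorem of calculus, $\Delta_Um(t)$ equals $\varepsilon^{|U|}\prod_{u\in U}y^u_t$ times an average of $\partial_U\mu^v$ over a box that shrinks to $x_s$. The same holds for $m^2$ with $(\mu^v)^2$ in place of $\mu^v$. The Burkholder–Davis–Gundy inequality and dominated convergence give

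$$\varepsilon^{-1-|U|}M_U\to\bar F_{(v_1,U)}.$$

The integrands in $M_U$ are uniformly bounded, so $e^{|M_U|}=O(1)$. Hence $e^{M_U}-1$ has the same normalized limit.

Now $\Lambda_{v_1}(T)=\prod_{U\subseteq T}e^{M_U}$. Expanding this product and applying $\Delta_S$ gives

$$F_{(v_1,S)}=\sum_{\mathcal U}\prod_{U\in\mathcal U}\big(e^{M_U}-1\big),$$

where $\mathcal U$ ranges over the non-empty collections of subsets of $S$ with union $S$. A collection with $k$ members contributes $O(\varepsilon^{k+|S|})$. Only $\mathcal U=\{S\}$ survives in the limit. ∎

### A.3 Proof of the Graded Markov Property

Define the bilinear map

$$R(f,g)=E[f\mid\mathsf O]\,E[g\mid\mathsf Z]-E[f\mid\mathsf A\cup\mathsf Z]\,E[g\mid\mathsf B\cup\mathsf Z].$$

The conditional independence in $\tau$ holds exactly when $R(p_\varepsilon,p_\varepsilon)=0$.

A *pattern* is a multiset $\Gamma=\gamma\uplus\gamma'$ formed from two configurations. By (3),

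$$R(p_\varepsilon,p_\varepsilon)=\sum_\Gamma R_\Gamma,\qquad R_\Gamma=\sum_{(\gamma,\gamma'):\ \gamma\uplus\gamma'=\Gamma}R(F_\gamma,F_{\gamma'}).$$

Let $w(\Gamma)$ be the total weight of $\Gamma$, counted with multiplicity. Let $H(\Gamma)\subseteq\tilde{\mathcal G}$ consist of the edges from the inputs to the head of each piece in $\Gamma$. We call $\Gamma$ *connecting* if $H(\Gamma)$ is connecting.

**Lemma A.3 (Cancellation).** *If $\Gamma$ is not connecting, then $R_\Gamma=0$.*

*Proof.* Attach a real variable $z_\alpha$ to each piece occurring in $\Gamma$. Put $f_i=1+\sum z_\alpha F_\alpha$, summing over these pieces with head $i$, and put $f=\prod_if_i$. Then $R(f,f)$ is a polynomial in $z$, and $R_\Gamma$ is the coefficient of $\prod_{\alpha\in\Gamma}z_\alpha$. It suffices to show that $R(f,f)=0$ for every $z$.

Let $H=H(\Gamma)$ and $U=\operatorname{anc}_H(\mathsf O)$. Consider a non-empty configuration $\gamma$ with all heads outside $U$. Its pieces are terminal values of pairwise orthogonal martingales that start at zero. By Itô's formula, $F_\gamma$ is a sum of square-integrable stochastic integrals against coordinates outside $U$. These integrals remain martingales when the independent coordinates in $U$ are revealed at time zero. Thus $E[F_\gamma\mid U]=0$. For $i\in U$, the factor $f_i$ depends only on $\{i\}\cup\operatorname{pa}_H(i)\subseteq U$. Therefore

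$$E[f\mid U]=\prod_{i\in U}f_i. \tag{4}$$

Link two nodes of $U\setminus\mathsf Z$ if both lie in $\{i\}\cup\operatorname{pa}_H(i)$ for some $i\in U$. Suppose a chain of links joins $\mathsf A$ to $\mathsf B$. It yields a walk in $H$ with non-colliders outside $\mathsf Z$ and colliders in $U$. Take such a walk with the fewest colliders. A collider outside $\operatorname{anc}_H(\mathsf Z)$ would have a directed path to $\mathsf A$ or $\mathsf B$ that avoids $\mathsf Z$, and rerouting along this path would remove it. So the walk is open, contrary to assumption.

No such chain exists, so the factors in (4) split into two groups that share only coordinates in $\mathsf Z$. The first group does not involve $\mathsf B$, and the second does not involve $\mathsf A$. By independence, $E[f\mid\mathsf O]=g_1g_2$, where $g_1$ depends on $\mathsf A\cup\mathsf Z$ and $g_2$ on $\mathsf B\cup\mathsf Z$. Both terms of $R(f,f)$ then equal $g_1g_2E[g_1\mid\mathsf Z]E[g_2\mid\mathsf Z]$. ∎

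**Lemma A.4.** *If $H(\Gamma)$ contains a comb $K$, then $w(\Gamma)\ge\kappa(K)\ge\delta$.*

*Proof.* Each future head of $K$ is the head of a piece of $\Gamma$. Each edge $u_1\to v_1$ of $K$ comes from a piece $(v_1,S)$ with $u\in S$. Now apply Lemma A.1(3). ∎

*Proof of Theorem 4.* If $\delta=\infty$, no pattern is connecting. Then $R(p_\varepsilon,p_\varepsilon)=0$ and $I_h=0$.

Otherwise, let $\bar R_\Gamma$ be $R_\Gamma$ with each $F_\alpha$ replaced by $\bar F_\alpha$. Proposition 3 and Lemmas A.2–A.4 give

$$\varepsilon^{-\delta}R(p_\varepsilon,p_\varepsilon)\to\Phi(\mu):=\sum_{\Gamma\text{ connecting},\ w(\Gamma)=\delta}\bar R_\Gamma. \tag{5}$$

Write $p_\varepsilon^U=E[p_\varepsilon\mid U]$. The laws $P_h$ and $P_h^\perp$ have densities $p_\varepsilon^{\mathsf O}$ and $p_\varepsilon^\perp=p_\varepsilon^{\mathsf A\cup\mathsf Z}p_\varepsilon^{\mathsf B\cup\mathsf Z}/p_\varepsilon^{\mathsf Z}$. Let $\rho_\varepsilon=p_\varepsilon^{\mathsf O}/p_\varepsilon^\perp$, and define $\psi$ by

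$$\rho\log\rho-\rho+1=(\rho-1)^2\psi(\rho),\qquad\psi(1)=\tfrac12.$$

The function $\psi$ is continuous with values in $(0,1]$. Since $I_h$ is the Kullback–Leibler divergence of $P_h$ from $P_h^\perp$,

$$I_h=E\big[p_\varepsilon^\perp(\rho_\varepsilon-1)^2\psi(\rho_\varepsilon)\big]=E\left[\frac{R(p_\varepsilon,p_\varepsilon)^2\,\psi(\rho_\varepsilon)}{p_\varepsilon^{\mathsf Z}\,p_\varepsilon^{\mathsf A\cup\mathsf Z}\,p_\varepsilon^{\mathsf B\cup\mathsf Z}}\right]. \tag{6}$$

Jensen's inequality gives $1/p_\varepsilon^U=O(1)$. After division by $h^\delta=\varepsilon^{2\delta}$, the last integrand is therefore bounded in $L^2$, and it converges in probability by (5). Hence

$$h^{-\delta}I_h\to c_\tau(\mu)=E\left[\frac{\Phi(\mu)^2\,\psi(\rho_0)}{p_0^{\mathsf Z}\,p_0^{\mathsf A\cup\mathsf Z}\,p_0^{\mathsf B\cup\mathsf Z}}\right]. \tag{7}$$

In particular, $c_\tau(\mu)>0$ if and only if $\Phi(\mu)\ne0$ in $L^2$. ∎

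### A.4 Proof of Generic Sharpness

*Proof of Theorem 5.* There are finitely many queries, so we may fix one with $\delta<\infty$.

**Step 1: One drift suffices.** The map $\Phi:\mathcal M(\mathcal G)\to L^2$ is continuous. Indeed, $\bar F_{(v_1,S)}$ is bounded and linear in $\mu$, while $\Lambda_{v_0}$ is continuous in probability and has locally bounded moments. Hence $\{\Phi\ne0\}$ is open.

Along a line $\mu+z(\mu^*-\mu)$, the variable $\Lambda_{v_0}$ is the exponential of a quadratic polynomial in $z$. On compact sets of complex $z$ it is dominated by a variable with all moments. So $\Phi$ extends along the line to an entire $L^2$-valued function. If $\Phi(\mu^*)\ne0$, its zeros are isolated, and $\mu$ lies in the closure of $\{\Phi\ne0\}$. It remains to find one such $\mu^*$.

**Step 2: Weak coupling.** A comb $K$ defines a pattern $\Gamma(K)$ with one piece for each head. For a future head $v_1$ we take $S=\{u:u_1\in\operatorname{pa}_K(v_1)\}$. This pattern is connecting and has weight $\kappa(K)$.

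Let $N$ be the least number of pieces, with multiplicity, in a connecting pattern of weight $\delta$. Call the patterns attaining it *minimal*. Let $\Gamma$ be minimal, and let $K\subseteq H(\Gamma)$ be a comb. By Lemma A.4, $\kappa(K)=\delta$. The number of pieces of $\Gamma(K)$ is at most the number of distinct heads in $\Gamma$. It follows that $\Gamma(K)$ is minimal and that $\Gamma$ has distinct heads. We fix one comb $K$ for which $\Gamma(K)$ is minimal.

Replace $\mu$ by $\lambda\mu$ and let $\lambda\to0$. Then $\lambda^{-1}\bar F_\alpha\to\dot F_\alpha$, where

$$\dot F_{v_0}=\int_0^s\mu^v(x_t)\,dx^v_t,\qquad\dot F_{(v_1,S)}=\partial_S\mu^v(x_s)\int_0^1\prod_{u\in S}y^u_t\,dy^v_t.$$

Every subset of a minimal pattern is a configuration, so

$$\lambda^{-N}\Phi(\lambda\mu)\to\Psi(\mu):=\sum_{\Gamma\text{ minimal}}\ \sum_{\gamma\subseteq\Gamma}R\big(\dot F_\gamma,\dot F_{\Gamma\setminus\gamma}\big).$$

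It suffices to find $\mu\in\mathcal M(\mathcal G)$ with $\Psi(\mu)\ne0$. The formula for $\Psi$ also makes sense for the polynomial drift

$$\nu^v(x)=\Big(1+\sum_{u\in\operatorname{pa}(v)}x^u\Big)^2.$$

Multiplying $\nu^v$ by expanding smooth cutoffs in the parent coordinates gives drifts $\mu_n\in\mathcal M(\mathcal G)$. They and their derivatives converge pointwise under a common polynomial bound, so $\Psi(\mu_n)\to\Psi(\nu)$. We only need $\Psi(\nu)\ne0$, and from now on the $\dot F_\alpha$ are formed from $\nu$.

**Step 3: All terms have the same sign.** Let $\mathsf a\in\mathsf A$ and $\mathsf b\in\mathsf B$ be the ends of $K$. Write $\xi_i=\omega^i_{s+1}$, and let $\zeta$ be the product of the $\xi_i$ over the tips of $K$.

Let $\omega'$ agree with $\omega$ on $\mathsf Z$ and be an independent copy elsewhere. Write $g'=g(\omega')$. Conditioning on $\mathsf Z$ shows that

$$E\big[\xi_{\mathsf a}\xi_{\mathsf b}\zeta\,R(f,g)\big]=E\big[\zeta\,\xi_{\mathsf a}(\xi_{\mathsf b}-\xi_{\mathsf b}')\,f\,g'\big].$$

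Summing over $\gamma\subseteq\Gamma$ and symmetrizing in $(\omega,\omega')$ gives $E[\xi_{\mathsf a}\xi_{\mathsf b}\zeta\,\Psi(\nu)]=\sum_{\Gamma\text{ minimal}}T_\Gamma$, where

$$T_\Gamma=\frac12E\Big[\zeta\,(\xi_{\mathsf a}-\xi_{\mathsf a}')(\xi_{\mathsf b}-\xi_{\mathsf b}')\prod_{\alpha\in\Gamma}\big(\dot F_\alpha+\dot F_\alpha'\big)\Big]. \tag{8}$$

Replace every stochastic integral by its left-point sum on a uniform grid of each segment. These sums converge in all $L^r$ as the mesh tends to zero. On the grid, $\dot F_\alpha$ is a polynomial with non-negative coefficients in the increments of $\omega$.

For $i\notin\mathsf Z$, put $\omega^{i,\pm}=(\omega^i\pm\omega'^i)/2$. The grid increments of these processes and of the $\omega^i$ with $i\in\mathsf Z$ are independent centered Gaussians. In these variables, $\dot F_\alpha+\dot F_\alpha'$ is twice the part of $\dot F_\alpha$ that has even total degree in the minus variables. It thus has non-negative coefficients, as do the other factors in (8).

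Every monomial in independent centered Gaussians has non-negative mean. Hence $T_\Gamma\ge0$. Moreover, discarding terms from the factors can only decrease the discretized expectation.

**Step 4: The comb contributes a positive term.** For $i\in V(K)$, define

$$\hat\omega^i=\begin{cases}\omega^{i,-},& i\text{ a non-collider of the spine},\\ \omega^i,& i\text{ a tip},\\ \omega^{i,+},&\text{otherwise.}\end{cases}$$

Let $\alpha\in\Gamma(K)$ have head $i$, a copy of $v$. This head has at most two parents in $K$, and $\nu^v$ contains every monomial of degree at most two in the parent coordinates. By Lemma A.1(2), $\dot F_\alpha+\dot F_\alpha'$ therefore contains a positive multiple of the grid version of

$$\hat F_i=\int\prod_{j\in\operatorname{pa}_K(i)}\hat\omega^j_t\;d\hat\omega^i_t.$$

The multiple does not depend on the grid. Keeping only these terms and refining the grid, we find that $T_{\Gamma(K)}$ is at least a positive multiple of

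$$E\Big[\prod_{j\in V(K)\cap\mathsf O}\hat\omega^j_{s+1}\ \prod_{\text{heads }i}\hat F_i\Big]. \tag{9}$$

The processes $\hat\omega^j$ are independent. By Lemma A.1(1), each occurs linearly in exactly two factors of (9). On the grid, the mean of each term is thus a product of covariances. In the limit, (9) is a positive multiple of an integral over times $t_i$, one in the segment of each head $i$. A node $j$ contributes the following factor to the integrand:

- $\mathbf 1\{t_j<t_i\}$, if $j$ is a head with child $i$;
- $1$, if $j$ is a head with no child;
- the covariance of $\hat\omega^j$ at its two evaluation times, if $j$ has no parent. This is positive almost everywhere.

The comb is acyclic and has no edge from $V_1$ to $V_0$, so the ordering constraints hold on a set of positive measure. Thus $T_{\Gamma(K)}>0$. Together with Step 3, this gives $\Psi(\nu)\ne0$. ∎

### A.5 Proof for Lipschitz Drifts

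*Proof of Theorem 6.* By Lemma A.1(3), the quantity $\kappa(K)-n_2(K)$ charges $2$ for each future head with a future parent and $1$ for every other future head. Compared with $\kappa(K)$, each charge of $3$ is lowered to $2$. This proves $\frac23\delta\le\delta_{\rm Lip}\le\delta$. If $\mathsf Z\subseteq V_0$, no future node has a tooth, so $n_2(K)=0$.

**Upper bound.** In Appendix A.2, use the drift functional in $\Lambda_{v_0}$. Define $m_T(t)$ by evaluating $\mu^v(s+ht,\cdot)$ on the path whose coordinates outside $T\cup\{v\}$ are frozen from time $s$ on. Equations (3) and (6) and Lemma A.3 do not use smoothness and remain valid.

We have $|m_T|\le1$ and $|m_T-m_\emptyset|\le\varepsilon\max_u\sup_t|y^u_t|$. Hence, uniformly over $\mathcal L(\mathcal G)$,

$$\Lambda_{v_1}(\emptyset)-1=O(\varepsilon),\qquad\Lambda_{v_1}(T)-\Lambda_{v_1}(\emptyset)=O(\varepsilon^2).$$

So $F_{(v_1,\emptyset)}=O(\varepsilon)$, and $F_{(v_1,S)}=O(\varepsilon^2)$ for $S\ne\emptyset$. Counting as in Lemma A.4 gives $R_\Gamma=O(\varepsilon^{\delta_{\rm Lip}})$ for every connecting pattern. The bound follows from (6).

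**Lower bound.** Let $K$ attain $\delta_{\rm Lip}<\infty$, and number its $n$ nodes in a topological order. Give the $k$-th node $i$ the $k$-th of $n$ equal subintervals of its own segment, $[0,s]$ or $[s,s+h]$. Call this interval $J_i$. Let $\eta_i$ be the increment of the corresponding process over $J_i$, and let $\sigma_i$ be its sign.

For each head $i$, let the corresponding process have drift

$$\beta_i=\frac12\min\Big(1,\min_{j\in\operatorname{pa}_K(i)}|\eta_j|\Big)\prod_{j\in\operatorname{pa}_K(i)}\sigma_j$$

on $J_i$, and set all drifts to zero elsewhere. This defines an element of $\mathcal L(\mathcal G)$, which depends on $h$. With $\chi_i=\sigma_i\prod_{j\in\operatorname{pa}_K(i)}\sigma_j$, its $Q$-density is

$$\prod_{\text{heads }i}\exp\Big(\chi_i|\beta_i\eta_i|-\tfrac12\beta_i^2|J_i|\Big).$$

Since $K$ is acyclic, the $\chi_i$ are independent fair signs under $Q$, independent of all $|\eta_j|$. By Lemma A.1(1), their product equals $\chi=\prod_{j\in V(K)\cap\mathsf O}\sigma_j$, which is a function of $Y^{\mathsf O}$. Its mean under $P_h$ is

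$$E\Big[\prod_{\text{heads }i}e^{-\beta_i^2|J_i|/2}\sinh|\beta_i\eta_i|\Big]\ge k_0\,\varepsilon^{\delta_{\rm Lip}},$$

with $k_0>0$ independent of $h$. To see this, restrict to the event that $|\eta_j|\ge|J_j|^{1/2}$ for all $j$, whose probability does not depend on $h$. On this event, $|\beta_i\eta_i|$ is at least a constant times $1$ for a past head, $\varepsilon^2$ for a head with a future parent, and $\varepsilon$ for any other head.

Now negate the coordinates $\omega^j$ of all non-colliders of the spine. By Lemma A.1(2), this preserves the law. It fixes $Y^{\mathsf Z}$ and changes the sign $\sigma_{\mathsf a}$ of the end $\mathsf a\in\mathsf A$. So $\sigma_{\mathsf a}$ has conditional mean zero given $Y^{\mathsf Z}$, and $\chi$ has mean zero under $P_h^\perp$. Pinsker's inequality gives $I_h\ge\frac12k_0^2h^{\delta_{\rm Lip}}$. ∎

### A.6 Proofs on Depth and Causal Structure

*Proof of Proposition 7.* For 1, every comb contains a node $b_1\in B_1$, which costs one. A comb of cost one has no other future node, so its spine projects to a $\mu$-connecting walk from $A$ to $b$ given $C$.

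Conversely, take such a $\mu$-connecting walk and delete any loop that is not its last edge. The node of a deleted loop lies outside $C$, because the loop has a tail there. If the merged position is a collider, one of the two original positions was a collider. The walk therefore stays $\mu$-connecting. Lift its last position to $b_1$ and all other positions to $V_0$, and choose the teeth in $V_0$. This gives a decorated walk of price one.

For 2, the depth is infinite exactly when the query is $d$-separated in $\tilde{\mathcal G}$. This graph is acyclic if the only directed cycles of $\mathcal G$ are loops.

For 3, a comb has no future collider, since $\mathsf Z\subseteq V_0$. All past nodes lie in $\mathsf O$, so $a_0$ is the only past non-collider of the spine. A past collider would need two such parents, so there is none. The combs are thus the directed paths from $a_0$ to $b_1$ through future nodes. One with $k$ edges costs $2k-1$ and projects to a directed walk of length $k$. Conversely, a shortest non-trivial directed walk from $a$ to $b$ lifts to such a path. ∎

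*Proof of Corollary 8.* The squared Hellinger distance $\mathcal H_h^2=E\big[p^\perp_\varepsilon(\sqrt{\rho_\varepsilon}-1)^2\big]$ satisfies (6) with $\psi(\rho)$ replaced by $(1+\sqrt\rho)^{-2}$. The argument for (7) shows that $h^{-\delta}\mathcal H_h^2$ has a positive finite limit. Tests with vanishing errors exist exactly when the Hellinger affinity $(1-\mathcal H_h^2/2)^n$ of the product laws tends to zero. This happens exactly when $nh^\delta\to\infty$. ∎

*The feedback example.* For $\delta\ge1$, equation (5) gives $R(p_0,p_0)=0$, so $\rho_0=1$. Let $E_0$ be expectation under the density $p_0$. Then (7) becomes

$$c_\tau(\mu)=\tfrac12E_0\Big[\big(\Phi/(p_0^{\mathsf O}p_0^{\mathsf Z})\big)^2\Big].$$

In the second row of the table, the only comb of cost two is $a_0\to u_1\leftarrow b_1$. The patterns in (5) are therefore those whose only future piece is a single copy of $(u_1,\{b\})$. Write $g=\partial_b\mu^u(x_s)$ and $\bar F=g\int_0^1y^b\,dy^u$. Summing over the past pieces gives $\Phi=R(p_0\bar F,p_0)+R(p_0,p_0\bar F)$. Since $\bar F$ is odd in $y^b$,

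$$\frac{\Phi}{p_0^{\mathsf O}p_0^{\mathsf Z}}=\big(g-E_0[g\mid x^u,x^b]\big)\int_0^1y^b\,dy^u.$$

The integral is independent of the past and has variance $\frac12$. This proves (2).

*The hidden-mediator example.* The spine cannot begin with $a_0\to u_0$, because $u_0\in\mathsf Z$ would have to be a collider and has no second parent. It therefore begins with $a_0\to u_1$. There are no future colliders, so it continues as $u_1\to l^1_1\to\dots\to l^m_1\to b_1$. This comb costs $2(m+1)+1=2m+3$.
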